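# Optimal Correlation Recovery in Attributed Probabilistic Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of attributed graphs should reproduce the correlation between the labels of adjacent nodes. Robles-Granda, Tsai and Koyejo measured this correlation by the mean square contingency coefficient and bounded the probability that a sampled graph matches a target value. For a model with $\mu$ expected edges, their bound certifies errors down to order $\mu^{-1/2}$. In this paper, we give a closed formula for the interval of correlations that a model can represent. Outside the interval every sampler fails. Inside it, for non-degenerate models, an efficient sampler has error $O(\mu^{-3/2})$ with probability $1-e^{-\Omega(\mu)}$. For all but a vanishing fraction of targets its error is $\mu^{-2+o(1)}$, and no sampler improves the exponent $2$. We also find the threshold for reproducing a whole contingency table with any number of labels.

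## 1 Introduction

In many networks the label of a node carries information about the labels of its neighbors [16]. A synthetic network that ignores this dependence can be a poor substitute for the data, even when its structure is well fitted. A common remedy is to fit a structural model first and then steer the choice of edges toward the observed mixture of labels [17, 18].

Robles-Granda, Tsai and Koyejo [19] asked when this succeeds. They compare the correlation $\rho_{IN}$ of the data with the correlation $\rho_{OUT}$ of a sample. Their main theorem states that $\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon)>1-\delta$, where $\delta$ behaves like $\exp(-\Theta(\mu\epsilon^2))$ for a well-centered sampler. The bound is expressed through the counts that the sampler produces, so it does not say which targets a model can reach. It has no converse, and it is restricted to binary labels.

We work in the same framework. Our contributions are (1) a necessary and sufficient condition for representation in terms of the model parameters; (2) recovery guarantees far below the scale $\mu^{-1/2}$, with the optimal exponent for typical targets; and (3) a threshold for multiple labels.

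### 1.1 Problem Description

Let $\mathcal M$ be a structural model with a matrix $\mathbf P$ of edge probabilities, and let $\mathbf X$ be the vector of node labels. A sampler $\mathcal S$ uses $\mathcal M$, $\mathbf X$ and a target $\rho_{IN}$ to produce a graph. Section 2 makes this precise.

**Definition 1 (Representation).** A sequence of models *can represent* a sequence of targets if, for some choice of samplers, $|\rho_{IN}-\rho_{OUT}|\to0$ in probability.

**Problem 1 (Limits of Representation).** Determine which targets a model can represent, and how small $\epsilon$ and $\delta$ can be in the guarantee $\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon)\ge1-\delta$.

We show that the representable targets form an explicit interval. The table compares the guarantees for a non-degenerate model and targets in the interior of that interval.

| Result | Target | Error $\epsilon$ | Failure probability |
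|---|---|---|---|
| [19, Theorem 1] | constant | $\gg\mu^{-1/2}$ | $\exp(-\Theta(\mu\epsilon^2))$ |
| Theorem 1(b) | every constant | $O(\mu^{-3/2})$ | $\exp(-\Omega(\mu))$ |
| Theorem 2(a) | random, or most constants | $\mu^{-2+o(1)}$ | $o(1)$ |
| Theorem 2(b), any sampler | random, or most constants | $o(\mu^{-2})$ | $1-o(1)$ |

## 2 Preliminaries

**Classes and edge types.** Graphs are simple and undirected, and probabilities are conditional on $\mathbf X$. The node pairs are split into $\kappa$ classes. Class $j$ has $n_j$ pairs, each with edge probability $\pi_j$. In [19] the classes are the level sets of $\mathbf P$, and we also allow finer partitions.

The *type* of a pair is the unordered pair of its labels, and $\Psi$ is the set of types. For binary labels the types $00,01,11$ are numbered $1,2,3$. Class $j$ contains $N_{ij}$ pairs of type $i$. The next two assumptions spell out the sampling scheme behind the proofs in [19].

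**Assumption 1** *(Binomial counts).* The model draws independent counts $y_j\sim \mathrm{Bin}(n_j,\pi_j)$. We write $m=\sum_jy_j$ and $\mu=\mathbb E\,m>0$.

**Assumption 2** *(Count preservation).* A sampler is any rule, possibly randomized, that outputs a graph with exactly $y_j$ edges in class $j$ for every $j$.

Let $\chi_{ij}$ be the number of output edges of type $i$ in class $j$. The *table* of the output is the vector $x$ with $x_i=\sum_j\chi_{ij}$, and $\tilde\beta=x/m$ lists its type fractions.

**Observation 1** *(Freedom of the sampler).* The possible matrices $\chi$ are the integer matrices with $0\le\chi_{ij}\le N_{ij}$ and $\sum_i\chi_{ij}=y_j$. We call a table *attainable* for $y$ if it comes from such a matrix.

**Observation 2** *(Capacities).* For $S\subseteq\Psi$, the number of output edges with type in $S$ is at most
$$f_y(S)=\sum_{j=1}^{\kappa}\min\Big\{y_j,\ \sum_{i\in S}N_{ij}\Big\}.$$
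Note that $f_y(\Psi)=m$. We write $\bar f(S)=\mathbb Ef_y(S)/\mu$ and $x(S)=\sum_{i\in S}x_i$.

## 3 Main Results – Representation Range and Closeness

We first fix the statistic, the notation and the sampler. Theorems 1 and 2 then address Problem 1 for constant and random targets. Labels are binary, except in Lemmas 1 and 2 and Theorem 3, which allow any finite number of labels.

**Definition 2 (Mean Square Contingency Coefficient).** For type fractions $\beta=(\beta_1,\beta_2,\beta_3)$, put $p=\beta_3+\beta_2/2$. If $0<p<1$, the $\phi$-coefficient of the symmetric $2\times2$ table of edge endpoints is the correlation
$$\rho(\beta)=1-\frac{\beta_2}{2p(1-p)}=1-\frac{2\beta_2}{1-(\beta_1-\beta_3)^2}=\frac{2\beta_1}{2\beta_1+\beta_2}+\frac{2\beta_3}{2\beta_3+\beta_2}-1.\tag{1}$$

All three expressions equal $(\beta_3-p^2)/(p(1-p))$, the form used in [19]. We set $\rho_{OUT}=\rho(\tilde\beta)$. When this is undefined, the error $|\rho_{IN}-\rho_{OUT}|$ counts as infinite.

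**Notation.** The model forces a share $\ell_i$ of type $i$ and permits a share $u_i$, where
$$\ell_i=1-\bar f(\Psi\setminus\{i\})=\frac1\mu\sum_j\mathbb E\,(y_j-n_j+N_{ij})_+,\qquad u_i=\bar f(\{i\})=\frac1\mu\sum_j\mathbb E\min\{y_j,N_{ij}\}.$$
Put $v=\min_iu_i$ and $w=\min_i(u_i-\ell_i)$, so that $0\le w\le v\le1$. A sequence of models is *non-degenerate* if $w$ stays bounded away from $0$. Section 4 verifies this for standard models. For $v>0$, define
$$\rho_-=1-\frac{2u_2}{1-\big(1-u_2-2\min\{\ell_1,\ell_3\}\big)^2},\qquad \rho_+=1-\frac{2\ell_2}{1-\big(1-\ell_2-2\min\{u_1,u_3\}\big)_+^2}.\tag{2}$$

**Definition 3 (Nearest-Table Sampler).** Given $y$, the sampler $\mathcal S^*$ picks an attainable table that minimizes $|\rho_{IN}-\rho(x/m)|$, together with a matrix $\chi$ realizing it. It then chooses $\chi_{ij}$ pairs uniformly among those of type $i$ in class $j$.

This sampler minimizes the error for every $y$, so it inherits any guarantee that holds for another sampler. The following instance of Gale's theorem [10] describes its search space.

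**Lemma 1 (Attainable Tables).** *A nonnegative integer vector $x$ with total $m$ is attainable for $y$ if and only if $x(S)\le f_y(S)$ for all $S\subseteq\Psi$.*

All proofs are given in full in the Appendix.

*Remark 1.* For binary labels, Lemma 1 is an upper and a lower bound on each $x_i$. Once $x_1-x_3$ is fixed, the admissible values of $x_2$ form an arithmetic progression, and $\rho$ is affine in $x_2$. Hence $\mathcal S^*$ finds its table in $O(\kappa+m)$ arithmetic operations. One maximum flow then gives $\chi$.

**Theorem 1 (Threshold and Recovery, Constant $\rho_{IN}$).** *Let $\mathcal M$ be any model with $v>0$, and write $\delta(z)=14\exp(-z^2\mu/12288)$.*

*(a) Let $d$ be the distance from $\rho_{IN}$ to $[\rho_-,\rho_+]$, and let $0<\epsilon\le1$. Then*
$$\Pr(|\rho_{IN}-\rho_{OUT}|<d+\epsilon)\ge1-\delta(v\epsilon)\quad\text{for }\mathcal S^*,$$
$$\Pr(|\rho_{IN}-\rho_{OUT}|<d-\epsilon)\le\delta(v\epsilon)\quad\text{for every sampler.}$$

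*(b) Suppose that $w>0$ and $\rho_-+\gamma\le\rho_{IN}\le\rho_+-\gamma$ for some $\gamma>0$. Then $\mathcal S^*$ satisfies*
$$\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon)\ge1-\delta(w^2\gamma),\qquad\text{where}\quad\epsilon=\min\Big\{\frac{9}{w\mu},\ \frac{9000}{(w^2\gamma\mu)^{3/2}}\Big\}.$$

*Remark 2.* By (a), a sequence of models with $v^2\mu\to\infty$ can represent its targets if and only if $d\to0$. No constant depends on $\kappa$ or on the number of nodes. When the $\pi_j$ are bounded away from $1$, the order $\mu$ of the failure exponent in (b) is optimal, because $\Pr(m=0)\ge\exp(-\mu/(1-\max_j\pi_j))$.

*Remark 3.* The proof of [19, Theorem 1] treats the totals of two edge types as deterministic and allows tolerances $\epsilon_i$ on their fractions. Its $\epsilon$ stands for the largest resulting change in $\rho$, which has order $\epsilon_1+\epsilon_3$. (The printed closed form drops a term $\epsilon_3$ from its first numerator.) For centered totals $x_i=\beta_i\mu$, its $\delta$ is at least $\exp(-\mu\epsilon_1^2/(2\beta_1^2))$.

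A sharper analysis of such samplers cannot pass the scale $\mu^{-1/2}$. Fix $c>0$, and suppose that $x_1,x_3$ are prescribed with $x_1+x_3\ge c\mu$, and that $\max_j\pi_j\le1-c$. By (1), $\rho_{OUT}$ is a function of $m$ with slope at most $-c/(8\mu)$ for $m\le2\mu$. In that range, success confines $m$ to an interval of length $16\epsilon\mu/c$. Since $\operatorname{Var}m\ge c\mu$, the central limit theorem shows that the success probability tends to $0$ when $\epsilon=o(\mu^{-1/2})$. The table must therefore adapt to $y$.

The next theorem identifies the best exponent for typical targets.

**Theorem 2 (Optimal Recovery, Random $\rho_{IN}$).** *Let $\rho_{IN}\in[-1,1]$ be independent of $y$, with a density bounded by $\Lambda$.*

*(a) Suppose that $w>0$, $\mu\ge3$, and $\rho_{IN}\in[\rho_-+\gamma,\rho_+-\gamma]$ almost surely for some $\gamma>0$. There is a constant $C$, depending only on lower bounds for $w$ and $\gamma$, such that for every $0<\eta\le1/2$ the sampler $\mathcal S^*$ satisfies*
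$$\Pr\big(|\rho_{IN}-\rho_{OUT}|<\mu^{-2+\eta}\big)\ge1-\delta,\qquad\text{where}\quad\delta=C\Lambda(\log\mu)^2\,\mu^{-\eta^3/10^5}.$$

*(b) For every model, every sampler and every $\epsilon>0$,*
$$\Pr(|\rho_{IN}-\rho_{OUT}|<\epsilon)\le\Lambda\,\epsilon\,(\mu+2)^2.$$

*Remark 4.* The choice $\eta=(\log\mu)^{-1/4}$ gives error $\mu^{-2+o(1)}$ with $\delta\to0$. The theorem also covers constant targets. Apply (a) to the uniform law on $[\rho_-+\gamma,\rho_+-\gamma]$ and use Markov's inequality. Outside a deterministic set of relative measure at most $\sqrt\delta$, each constant target is then recovered within $\mu^{-2+\eta}$ with probability at least $1-\sqrt\delta$. In the same way, (b) rules out error $o(\mu^{-2})$ for most constant targets.

The extension to multiple labels was left open in [19]. We determine when the whole table can be matched.

**Theorem 3 (Table Recovery, Multiple Labels).** *Let $D=|\Psi|\ge2$, let $\beta$ be a probability vector on $\Psi$, and put*
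$$\Gamma=\min_{\emptyset\ne S\subsetneq\Psi}\big(\bar f(S)-\beta(S)\big),\qquad\delta=2^{D+1}\exp(-\Gamma^2\mu/48).$$
*If $\Gamma>0$, some sampler has $\Pr(\|\tilde\beta-\beta\|_\infty<2/\mu)\ge1-\delta$. If $\Gamma<0$, every sampler has $\Pr(\|\tilde\beta-\beta\|_1<|\Gamma|)\le\delta$.*

*Remark 5.* For an endpoint table $(e_{ab})$ with margins $p_a$, the coefficient $\phi$ is the Euclidean norm of the array $(e_{ab}-p_ap_b)/\sqrt{p_ap_b}$. It is Lipschitz where the margins are bounded away from $0$. In that case $\Gamma>0$ gives an error $O(1/\mu)$ in $\phi$.

### 3.1 Proof of Theorem 1

The proof first locates the attainable tables, and then finds one very close to a level curve of $\rho$. For $0<s\le1/2$, let $\mathcal E_s$ be the event that
$$|m-\mu|\le s\mu\qquad\text{and}\qquad|f_y(S)/m-\bar f(S)|\le2s\quad\text{for all }S\subseteq\Psi.$$

**Lemma 2.** $\Pr(\mathcal E_s)\ge1-2(2^{|\Psi|}-1)\exp(-s^2\mu/3)$.

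For $m>0$, put $\ell_i^y=1-f_y(\Psi\setminus\{i\})/m$ and $u_i^y=f_y(\{i\})/m$. Define the polygon
$$\mathcal B=\Big\{\beta:\ \sum_i\beta_i=1,\ \ \ell_i\le\beta_i\le u_i\ \text{ for } i=1,2,3\Big\},$$
and define $\mathcal B^y$ in the same way from $\ell^y,u^y$. By Lemma 1, an integer vector $x$ is attainable exactly when $x/m\in\mathcal B^y$. Let $R_a$ be the convex set of probability vectors with $a\le p\le1-a$.

**Lemma 3.** *Let $v>0$. The minimum and maximum of $\rho$ on $\mathcal B$ are $\rho_-$ and $\rho_+$, and both are attained in $R_{v/2}$. On $\mathcal E_s$ with $s\le v/16$, the minimum and maximum of $\rho$ on $\mathcal B^y$ are attained in $R_{v/4}$ and lie within $32s/v$ of $\rho_-$ and $\rho_+$.*

Here the extrema are over the points where $\rho$ is defined. Monotonicity of $\rho$ moves them to two sides of the polygon, where they can be written down. Lemmas 2 and 3 give part (a).

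For part (b), we use a two-parameter family of tables. For integers $b,k$ with $0<b<m$, put
$$x(b,k)=(m-b-k,\ 2k,\ b-k),\qquad g(b)=\frac{b(m-b)}{m}.$$
This table has total $m$ and $p=b/m$, so (1) gives
$$\rho\big(x(b,k)/m\big)=1-\frac{k}{g(b)}.\tag{3}$$
With $\theta=1-\rho_{IN}$, the task is to make $\theta g(b)$ nearly an integer.

**Lemma 4.** *Under the hypotheses of Theorem 1(b), put $h=w^2\gamma/96$ and $s=w^2\gamma/64$. There is a closed interval $J\subseteq[w/4,1-w/4]$ of length $h$ with the following property. If $\mathcal E_s$ holds and $hm\ge1$, then $x(b,k)$ is attainable whenever $b/m\in J$ and $|k-\theta g(b)|\le1/2$.*

**Lemma 5.** *Let $0<\theta\le2$, and let $J\subset(0,1)$ be a closed interval of length $h$, where $1/m\le h\le1/2$. There are integers $b,k$ with $b/m\in J$ and*
$$|k-\theta g(b)|\le\min\Big\{\frac12,\ \frac{4}{h\sqrt{\theta m}}\Big\}.$$

For Lemma 5, we start where the parabola $\theta g$ has a rational slope with small denominator $q$, and move in steps of $q$. The linear term then vanishes modulo $1$, and the quadratic term sweeps a unit interval in small increments. Since $g(b)$ has order $\mu$, Lemmas 4 and 5 and equation (3) give part (b).

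### 3.2 Proof of Theorem 2

There are $O(m^2)$ tables with total $m$, which gives part (b). For part (a), we show that the ratios $k/g(b)$ are spread out at nearly the finest scale that this count permits.

**Lemma 6.** *For each $0<a\le1/6$ there are constants $C_1,m_0$ with the following property. Let $m\ge m_0$ and $2\le Z\le m^{1/4}$ be integers. Let $J$ be an interval of length $a$ inside $[a,\frac12-a]$ or $[\frac12+a,1-a]$. Then for all $\theta\in[a,2]$ outside a set of measure at most*
$$C_1(\log m)^2\exp\Big(-\frac{(\log Z)^3}{1700(\log m)^2}\Big),$$
*there are integers $b,k$ with $b/m\in J$ and $|k/g(b)-\theta|\le C_1Z^2/m^2$.*

We take $k=nq$, where $q$ is a large prime and $n$ has order $Z$. Ratios of distinct primes are reduced fractions, so the numbers $q/g(b)$ cannot cluster much. Multiplication by $n$ then fills most gaps, as we show using Vinogradov's bound for zeta sums.

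## 4 Analytical Evaluation

We now compute the quantities in our theorems for two standard models. Replacing every $y_j$ by its mean changes each of $u_i$, $\ell_i$ and $u_i-\ell_i$ by at most $\mu^{-1}\sum_j\sqrt{n_j\pi_j}\le\sqrt{\kappa/\mu}$. This holds because the summands are $1$-Lipschitz in $y_j$. For $u_i-\ell_i$ the summand is $\min\{y_j,N_{ij},n_j-y_j,n_j-N_{ij}\}$.

### 4.1 Stochastic Block Models

Put $\alpha=\min_{i,j}N_{ij}/n_j$. The formula for the summand gives
$$w\ge\min\{\alpha,\ 1-\max_j\pi_j\}-\sqrt{\kappa/\mu}.$$
Consider a block model [12] with a fixed number of blocks of linear size, one class for each pair of blocks, and $\mu\to\infty$. Let the labels be i.i.d. with a fixed, non-constant Bernoulli law. Then $\alpha$ converges in probability to a positive constant, so the model is non-degenerate whenever the $\pi_j$ are bounded away from $1$.

If $\max_j\pi_j\le\alpha$, as happens in sparse models, then $u_i\to1$ and $\ell_i\to0$. Thus $[\rho_-,\rho_+]\to[-1,1]$, and Theorem 1(b) applies to every fixed target in $(-1,1)$.

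After averaging over the labels, the output of $\mathcal S^*$ is invariant under permutations within blocks. Each pair in class $j$ is therefore an edge with probability exactly $\pi_j$.

### 4.2 The Erdős–Rényi Model

Take $n$ nodes, half of them with each label, and a fixed edge probability $\pi$. As $n\to\infty$, formula (2) has the following limits.

| Edge probability | $\rho_-$ | $\rho_+$ |
|---|---|---|
| $0<\pi\le1/2$ | $-1$ | $1$ |
| $1/2\le\pi\le3/4$ | $-1/(4\pi-1)$ | $(1-\pi)/\pi$ |
| $3/4\le\pi<1$ | $-(1-\pi)/(2\pi-1)$ | $(1-\pi)/\pi$ |

This example also shows that Theorem 1(b) needs $\gamma^2\mu\to\infty$ for the failure probability to vanish. Let $\pi>1/2$ and $N=\binom{n/2}{2}$. Every output has $x_2\ge m-2N$, so $\rho_{OUT}\le4N/m-1$. Moreover $\rho_+=4N/\mu-1$ up to an exponentially small term. Fix $z>0$. By the central limit theorem for $m$, every sampler misses the target $\rho_+-z\mu^{-1/2}$ by at least $z\mu^{-1/2}$ with probability bounded away from $0$.

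## 5 Related Work

The closest work is [19], which supplies our framework and the monotonicity of $\rho$ used in Lemma 3. Attribute-aware sampling from a structural model appears in [17]. The idea of drawing binomial counts for each class and steering them toward edge types comes from Robles, Moreno and Neville [18]. Our results determine what any rule of this kind can achieve.

Davenport and El-Sanhurry [7] review the range of $\phi$ for fixed margins. Cinelli et al. [6] bound binary assortativity for a fixed degree sequence. They use the second expression in (1) and its dependence on $|\beta_1-\beta_3|$, as we do in Lemma 3. Those bounds are deterministic and do not address how closely a given value can be approached.

Concentration and normal approximation for homophily statistics under random labels are studied in [2, 3, 15], where no sampler aims at a target. Choi, Jo and Lee [5] reach a prescribed *degree* assortativity by learned rewiring and evaluate the method empirically.

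Several of our tools are classical. Lemma 2 uses Freedman's martingale method [9]. The tangent argument in Lemma 5 is in the spirit of Bambah and Chowla [4]. Bounding a short factor of a Dirichlet polynomial pointwise and the rest in mean square, as in Lemma 6, is standard in work on almost all short intervals; see [14]. Zeta sums are applied to dilates of real sequences in [1], and multipliers without small prime factors control overlaps in [13].

Hauke-Treuer and Munsch [11] prove a related almost-everywhere approximation theorem for a fixed sequence of integer denominators. Our denominators $g(b)$ need not be integers, and they change with $m$.

## 6 Discussion and Conclusion

We showed that six numbers computed from a model determine the correlations it can represent. Within that range, the recovery error falls from $\mu^{-1/2}$ to $\mu^{-3/2}$ for every interior target, and to the optimal $\mu^{-2+o(1)}$ for most targets. The distance from $\rho_{IN}$ to $[\rho_-,\rho_+]$ is thus a goodness-of-fit measure that needs no sampling.

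Some limitations remain. For the worst interior constant target we only know that the best exponent lies between $3/2$ and $2$. Our constants are large and have not been optimized. Finally, the samplers preserve the law of the class counts, but they need not preserve the full law of the unlabeled graph.

## References

[1] C. Aistleitner, D. El-Baz, M. Munsch. A pair correlation problem, and counting lattice points with the zeta function. *Geom. Funct. Anal.* 31, 2021.

[2] N. Apollonio. A universal dichotomy for concentration in randomly colored graphs. arXiv:2605.02678, 2026.

[3] N. Apollonio, P. G. Franciosa, D. Santoni. Network homophily via tail inequalities. *Phys. Rev. E* 108:054130, 2023.

[4] R. P. Bambah, S. Chowla. On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* 13, 1947.

[5] H. Choi, J. Jo, D.-S. Lee. Reinforcement learning for graph generation under a hard assortativity constraint. arXiv:2605.23285, 2026.

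[6] M. Cinelli, L. Peel, A. Iovanella, J.-C. Delvenne. Network constraints on the mixing patterns of binary node metadata. *Phys. Rev. E* 102, 2020. arXiv:1908.04588.

[7] E. C. Davenport, N. A. El-Sanhurry. Phi/phimax: review and synthesis. *Educ. Psychol. Meas.* 51:821–828, 1991.

[8] K. Ford. Vinogradov's integral and bounds for the Riemann zeta function. *Proc. London Math. Soc.* 85:565–633, 2002.

[9] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3:100–118, 1975.

[10] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7:1073–1082, 1957.

[11] M. Hauke-Treuer, M. Munsch. Diophantine approximation with restricted denominators, metric gaps, and GCD sums of rough numbers. arXiv:2611.41149, 2026.

[12] P. W. Holland, K. B. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks* 5:109–137, 1983.

[13] D. Koukoulopoulos, Y. Lamzouri, J. D. Lichtman. Erdős's integer dilation approximation problem and GCD graphs. arXiv:2502.09539, 2025.

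[14] K. Matomäki, M. Radziwiłł. Multiplicative functions in short intervals. *Ann. of Math.* 183:1015–1056, 2016.

[15] Y. Miao, Q. Yin. Berry–Esseen bound of modularity in network. arXiv:2404.10325, 2024.

[16] M. E. J. Newman. Mixing patterns in networks. *Phys. Rev. E* 67:026126, 2003.

[17] J. J. Pfeiffer III, S. Moreno, T. La Fond, J. Neville, B. Gallagher. Attributed graph models: modeling network structure with correlated attributes. *WWW*, 2014.

[18] P. Robles, S. Moreno, J. Neville. Sampling of attributed networks from hierarchical generative models. *KDD*, 2016.

[19] P. Robles-Granda, K. Tsai, O. Koyejo. Goodness-of-fit of attributed probabilistic graph generative models. arXiv:2308.03773, 2023.

[20] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

## 7 Appendix

### 7.1 Details of the Proof of Theorem 1

**Proof of Lemma 1.** Build a network with three kinds of arcs: source to class $j$ with capacity $y_j$, class $j$ to type $i$ with capacity $N_{ij}$, and type $i$ to sink with capacity $x_i$. By integrality of flows, $x$ is attainable exactly when the maximum flow is $m$.

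Consider the cuts whose set of types on the sink side is $S$. Class $j$ costs $y_j$ on the sink side and $\sum_{i\in S}N_{ij}$ on the source side. The cheapest such cut therefore has capacity $m-x(S)+f_y(S)$. The max-flow min-cut theorem gives the claim. ∎

**Proof of Lemma 2.** Write the $y_j$ as sums of independent Bernoulli variables $I_e$, and reveal these one at a time. Changing one of them changes $f_y(S)$ by at most $1$. The Doob martingale of $f_y(S)$ thus has increments $c_e(I_e-\mathbb EI_e)$, where $c_e$ is predictable and $|c_e|\le1$. Each increment is bounded by $1$ and has conditional variance at most $\mathbb EI_e$.

Since $e^z\le1+z+\frac34z^2$ for $|z|\le1$, we obtain
$$\mathbb E\exp\big(\lambda(f_y(S)-\mathbb Ef_y(S))\big)\le\exp(3\lambda^2\mu/4)\qquad(|\lambda|\le1).$$
Taking $\lambda=\pm2s/3$ gives $\Pr(|f_y(S)-\mathbb Ef_y(S)|>s\mu)\le2e^{-s^2\mu/3}$. Take a union bound over the nonempty sets $S$. Outside the resulting event, $S=\Psi$ gives $|m-\mu|\le s\mu$, and for every $S$,
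$$\Big|\frac{f_y(S)}m-\bar f(S)\Big|\le\frac{f_y(S)}{m}\cdot\frac{|m-\mu|}{\mu}+\frac{|f_y(S)-\mathbb Ef_y(S)|}{\mu}\le2s.\qquad∎$$

**Proof of Lemma 3.** We begin with two facts. First, the absolute values of the three partial derivatives of the last expression in (1) sum to at most $1/p+1/(1-p)$. Since $R_a$ is convex,
$$|\rho(\beta)-\rho(\beta')|\le\frac2a\,\|\beta-\beta'\|_\infty\qquad(\beta,\beta'\in R_a).\tag{4}$$

Second, for types $i\ne i'$, fill every class using type $i$ first and type $i'$ last. The resulting table satisfies the inequalities of Lemma 1, with $x_i=f_y(\{i\})$ and $x_{i'}=m-f_y(\Psi\setminus\{i'\})$. Taking expectations and dividing by $\mu$ gives a point
$$z^{ii'}\in\mathcal B\qquad\text{with}\qquad z^{ii'}_i=u_i,\quad z^{ii'}_{i'}=\ell_{i'}.\tag{5}$$
Dividing the table by $m$ instead gives such points in $\mathcal B^y$. From (5) we get $u_1+u_3\ge1-\ell_2$ and $\ell_1+\ell_3\le1-u_2$.

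The last expression in (1) is nondecreasing in $\beta_1,\beta_3$ and nonincreasing in $\beta_2$. Take $\beta\in\mathcal B$ with $\rho(\beta)$ defined. Move $(\beta_1,\beta_3)$ straight toward $(u_1,u_3)$, keeping the total equal to $1$, until $\beta_2=\ell_2$. The point stays in $\mathcal B$, and $\rho$ stays defined because $u_1,u_3>0$. This move does not decrease $\rho$. Likewise, moving toward $(\ell_1,\ell_3)$ until $\beta_2=u_2>0$ does not increase $\rho$.

For fixed $\beta_2$, the second expression in (1) is nonincreasing in
$$|\beta_1-\beta_3|=1-\beta_2-2\min\{\beta_1,\beta_3\}.$$
The side $\beta_2=\ell_2$ joins $z^{32}$ to $z^{12}$. Writing $\operatorname{med}$ for the median, the maximum is therefore attained at
$$\beta^+=\Big(\operatorname{med}\big\{1-\ell_2-u_3,\tfrac{1-\ell_2}2,u_1\big\},\ \ \ell_2,\ \ \operatorname{med}\big\{1-\ell_2-u_1,\tfrac{1-\ell_2}2,u_3\big\}\Big).$$
At this point $\min\{\beta_1,\beta_3\}=\min\{u_1,u_3,(1-\ell_2)/2\}$, so $\rho(\beta^+)=\rho_+$.

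The side $\beta_2=u_2$ joins $z^{21}=(\ell_1,u_2,1-\ell_1-u_2)$ to $z^{23}=(1-u_2-\ell_3,u_2,\ell_3)$. On it, the least value of $\min\{\beta_1,\beta_3\}$ is $\min\{\ell_1,\ell_3\}$, attained at an endpoint $\beta^-$. Hence the minimum of $\rho$ is $\rho(\beta^-)=\rho_-$. Since $\min\{p,1-p\}=\min\{\beta_1,\beta_3\}+\beta_2/2$, the points $\beta^+,z^{21},z^{23}$ all lie in $R_{v/2}$.

On $\mathcal E_s$, each $u_i^y,\ell_i^y$ is within $2s$ of $u_i,\ell_i$. In particular $u_i^y>0$, so the same argument applies to $\mathcal B^y$. By their formulas, the three points move by at most $4s\le v/4$ in each coordinate. The same bound holds for $p=(1+\beta_3-\beta_1)/2$, so the points stay in $R_{v/4}$. By (4), their correlations change by at most $32s/v$. ∎

**Proof of Lemma 4.** Let $z$ be the average of the six points in (5). Coordinate $i$ equals $u_i$ in two of them and $\ell_i$ in two others. Hence $\ell_i+w/3\le z_i\le u_i-w/3$, and in particular $z\in R_{w/2}$.

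Put $\lambda=w\gamma/4$, noting that $\gamma\le1$. The two points $(1-\lambda)\beta^\pm+\lambda z$ lie in $R_{w/2}$. By (4), their correlations are within $\gamma$ of $\rho_\pm$. The segment between them therefore contains a point $\beta^\circ\in R_{w/2}$ with $\rho(\beta^\circ)=\rho_{IN}$. This point lies in $(1-\lambda)\mathcal B+\lambda z$, and $\lambda w/3=8h$, so
$$\ell_i+8h\le\beta^\circ_i\le u_i-8h\qquad(i=1,2,3).$$

Let $p^\circ$ be the value of $p$ at $\beta^\circ$, and put $J=[p^\circ-h/2,\,p^\circ+h/2]\subseteq[w/4,1-w/4]$. The curve
$$\beta(p)=\big(1-p-\theta p(1-p),\ \ 2\theta p(1-p),\ \ p-\theta p(1-p)\big)$$
satisfies $\beta(p^\circ)=\beta^\circ$. Its coordinates are $4$-Lipschitz on $[0,1]$ because $0\le\theta\le2$. For $b,k$ as in the statement,
$$\|x(b,k)/m-\beta^\circ\|_\infty\le\frac1m+\|\beta(b/m)-\beta(p^\circ)\|_\infty\le3h.$$
On $\mathcal E_s$, the bounds defining $\mathcal B^y$ are within $2s=3h$ of those defining $\mathcal B$. Since $3h+3h\le8h$, we have $x(b,k)/m\in\mathcal B^y$. ∎

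**Proof of Lemma 5.** If $h\sqrt{\theta m}\le8$, take any integer $b\in mJ$ and an integer $k$ nearest to $\theta g(b)$. Otherwise, put $H=\sqrt{m/\theta}$ and $q=\lceil1/(\theta h)\rceil$. Since $\theta h\le1$,
$$H<hm/8,\qquad1\le q\le2/(\theta h)<H/4.$$

Regard $F=\theta g$ as a function of a real variable. Then $F''=-2\theta/m$, so on the left half of $mJ$ the derivative $F'$ covers a closed interval of length $\theta h\ge1/q$. Choose a real number $b_*$ in that half with $F'(b_*)=r/q$ for an integer $r$.

Put $b_n=\lceil b_*\rceil+qn$ for $0\le n\le n_1=\lceil H/q\rceil$. Then $0\le b_n-b_*\le1+q+H\le2H<hm/2$, so $b_n\in mJ$. Taylor's formula is exact for $F$, and gives
$$G_n:=F(b_n)-rn=c-\frac{(b_n-b_*)^2}{H^2},$$
where $c$ does not depend on $n$.

We have $G_0-G_{n_1}\ge(qn_1/H)^2\ge1$ and $0\le G_n-G_{n+1}\le4q/H$. Hence some $G_n$ is within $2q/H$ of an integer, and so is $F(b_n)$. Finally, $2q/H\le4/(h\sqrt{\theta m})<1/2$. ∎

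**Proof of Theorem 1.** Put $z=v\epsilon$ in part (a) and $z=w^2\gamma$ in part (b), and let $s=z/64$. We may assume $\delta(z)<1$, which gives $z^2\mu>32000$. By Lemma 2, $\Pr(\mathcal E_s)\ge1-\delta(z)$. We work on $\mathcal E_s$, where $m\ge\mu/2>16000/z^2$.

(a) By Lemma 3, the extrema of $\rho$ on $\mathcal B^y$ are within $\epsilon/2$ of $\rho_\pm$. Every output therefore has error at least $d-\epsilon/2$, which proves the second inequality.

The segment joining the two extremal points contains some $\beta\in\mathcal B^y\cap R_{v/4}$ with $|\rho(\beta)-\rho_{IN}|\le d+\epsilon/2$. Round each coordinate of $m\beta$ up or down so as to get an integer vector $x$ with total $m$. The bounds $m\ell_i^y$ and $mu_i^y$ are integers, so $x$ is attainable. Since $1/m\le v/8$, we have $x/m\in R_{v/8}$. By (4), the rounding changes $\rho$ by at most $16/(vm)<\epsilon/2$. The sampler $\mathcal S^*$ does at least as well as $x$.

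(b) With $h=z/96$ we have $hm\ge1$, and also $\gamma\le\theta\le2$. Apply Lemma 5 to the interval $J$ of Lemma 4. The resulting table $x(b,k)$ is attainable, and $g(b)\ge wm/8\ge w\mu/16$. By (3), its error is
$$\frac{|k-\theta g(b)|}{g(b)}\le\frac{16}{w\mu}\min\Big\{\frac12,\ \frac{384\sqrt2}{w^2\gamma^{3/2}\mu^{1/2}}\Big\}<\min\Big\{\frac9{w\mu},\ \frac{9000}{(w^2\gamma\mu)^{3/2}}\Big\}.\qquad∎$$

### 7.2 Details of the Proof of Theorem 2

We use Chebyshev's bound that $(L,2L]$ contains $\Omega(L/\log L)$ primes, together with two estimates for zeta sums. Let $N\ge2$ be an integer and let $\xi$ be real. If $|\xi|\le N$, then [20, Theorem 4.11], applied at $N$ and at $2N$, gives
$$\sum_{N<n\le2N}n^{-1-\mathrm i\xi}=\int_N^{2N}t^{-1-\mathrm i\xi}\,dt+O(1/N).\tag{6}$$
If $|\xi|\ge N$, then Vinogradov's bound in the form of [8, Theorem 2], with the shift parameter there tending to $0$, gives
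$$\max_{N<N'\le2N}\Big|\sum_{N<n\le N'}n^{-\mathrm i\xi}\Big|\le9.463\,N\exp\Big(-\frac{(\log N)^3}{133.66(\log|\xi|)^2}\Big).\tag{7}$$

**Proof of Lemma 6.** Implied constants depend only on $a$, and $m$ is large. Put
$$L=\frac{a^2m}{16Z},\qquad T=L^2,\qquad\Delta=\exp\Big(-\frac{(\log Z)^3}{3400(\log m)^2}\Big).$$
Let $W$ be the uniform probability density on $[-\frac1{2T},\frac1{2T}]$. Choose $q$ uniformly among the $Q$ primes in $(L,2L]$. Independently, choose $b$ uniformly among the $M$ integers in $mJ$. For large $m$ we have $Q\le M$. Let $\omega$ be the law of $Y=\log q-\log g(b)$.

*Step 1: the values of $Y$ do not cluster.* Let $Y'$ be an independent copy of $Y$, built from $q',b'$. The function $W*W$ is at most $T$ and vanishes outside $[-1/T,1/T]$. Hence
$$\|\omega*W\|_2^2=\mathbb E\,(W*W)(Y-Y')\le T\Pr(|Y-Y'|\le1/T).$$
We count the quadruples $(q,b,q',b')$ with $|Y-Y'|\le1/T$.

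Suppose first that $q=q'$. On $mJ$ we have $am/2\le g\le m/4$ and $|g'|\ge2a$, and $g$ is monotone. The numbers $\log g(b)$ are thus spaced at least $8a/m$ apart. This exceeds $1/T$ because $T\ge a^4m^{3/2}/256$. So $b=b'$, which leaves $QM$ quadruples.

Suppose next that $q\ne q'$. Different ordered pairs of distinct primes give different fractions $q/q'$. The quotient of two such fractions is a ratio of distinct positive integers not exceeding $4T$. The numbers $\log(q/q')$ are therefore spaced at least $1/(4T)$ apart. For fixed $b,b'$, the number $\log(q/q')$ must lie in an interval of length $2/T$, which allows at most $9$ pairs. This leaves at most $9M^2$ quadruples.

Combining the two cases with Chebyshev's bound,
$$\|\omega*W\|_2^2\le T\,\frac{QM+9M^2}{Q^2M^2}\le\frac{10L^2}{Q^2}=O\big((\log m)^2\big).\tag{8}$$

*Step 2: the short factor is nearly uniform.* Let $A$ be the least power of two with $A\ge32/a^2$. Let $\nu$ put mass $1/n$ at $\log n$ for each integer $n\in(Z,AZ]$, and let $\nu_0$ be Lebesgue measure on $[\log Z,\log AZ]$. Both have total mass $O(1)$. The difference of their Fourier transforms is
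$$\hat\nu(\xi)-\hat\nu_0(\xi)=\sum_{N=Z,2Z,4Z,\dots,AZ/2}\Big(\sum_{N<n\le2N}n^{-1-\mathrm i\xi}-\int_N^{2N}t^{-1-\mathrm i\xi}\,dt\Big).$$

Let $|\xi|\le m^5$. A term with $N\ge|\xi|$ is $O(1/Z)$ by (6). In a term with $N<|\xi|$, the integral has modulus at most $2/|\xi|\le2/Z$. The sum in that term is $O(\Delta)$ by (7) and partial summation, since $25\cdot133.66<3400$. There are $O(1)$ terms and $1/Z\le\Delta$, so
$$|\hat\nu(\xi)-\hat\nu_0(\xi)|=O(\Delta)\qquad(|\xi|\le m^5).\tag{9}$$

*Step 3: mean square.* Put $F=\nu*\omega*W$ and $F_0=\nu_0*\omega*W$. By Plancherel's theorem,
$$\|F-F_0\|_2^2=\frac1{2\pi}\int_{\mathbb R}|\hat\nu-\hat\nu_0|^2\,|\hat\omega\hat W|^2\,d\xi.$$
By (9), the range $|\xi|\le m^5$ contributes $O(\Delta^2\|\omega*W\|_2^2)$. Since $|\hat\omega|\le1$ and $|\hat W(\xi)|\le2T/|\xi|$, the remaining range contributes $O(T^2m^{-5})=O(1/m)$. As $1/m\le\Delta^2$, the bound (8) gives
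$$\|F-F_0\|_2^2=O\big(\Delta^2(\log m)^2\big).\tag{10}$$

*Step 4: conclusion.* Let $\theta\in[a,2]$. For all admissible $q$ and $b$,
$$4Z\le\frac{\theta g(b)}q\le\frac{8Z}{a^2}\le\frac{AZ}4.$$
So $\log\theta-Y$ always lies in $[\log Z,\log AZ]$, at distance at least $\log4$ from both ends. It follows that $F_0(\log\theta)=\mathbb E\,(\nu_0*W)(\log\theta-Y)=1$.

The set of $\theta\in[a,2]$ with $F(\log\theta)=0$ therefore has measure at most $2\|F-F_0\|_2^2$. By (10), this is within the stated bound. For any other $\theta\in[a,2]$, there are $n,q,b$ with
$$\big|\log\big(nq/g(b)\big)-\log\theta\big|\le\frac1{2T}.$$
With $k=nq$ we get $|k/g(b)-\theta|\le2/T=512a^{-4}Z^2/m^2$. ∎

**Proof of Theorem 2.** (a) Take $h$ and $s$ from Lemma 4. Fix $0<a\le h/10$ in terms of the lower bounds for $w$ and $\gamma$, and take $C_1$ from Lemma 6. We may assume that $\mu$ is large in terms of $a$ and that $\mu^{\eta/3}>16C_1$. Indeed, if either condition fails, then $(\log\mu)^2\mu^{-\eta^3/10^5}$ is bounded below. Since $\Lambda\ge1/2$, a large $C$ then makes $\delta\ge1$.

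Condition on a value of $y$ for which $\mathcal E_s$ holds, so that $\mu/2\le m\le2\mu$ and $hm\ge1$. Put $Z=\lceil\mu^{\eta/3}\rceil$. Then $2\le Z\le2\mu^{\eta/3}\le m^{1/4}$.

Let $\mathcal J$ be the family of intervals $[na,(n+1)a]$, $n\in\mathbb Z$, that lie inside $[a,\frac12-a]$ or $[\frac12+a,1-a]$. It has at most $1/a$ members. Let $E$ be the union of their exceptional sets from Lemma 6. Since $(\log m)^2\le2(\log\mu)^2$ and $27\cdot3400<10^5$, the measure of $E$ is
$$O\big((\log\mu)^2\mu^{-\eta^3/10^5}\big).$$

Now $\theta=1-\rho_{IN}$ lies in $[\gamma,2]\subseteq[a,2]$. Suppose that $\theta\notin E$. The interval given by Lemma 4 lies in $[a,1-a]$ and has length at least $10a$, so it contains a member of $\mathcal J$. For that member, Lemma 6 gives $b,k$ with
$$|k/g(b)-\theta|\le C_1Z^2/m^2\le16C_1\mu^{-2+2\eta/3}<\mu^{-2+\eta}.$$
Because $g(b)\le\mu/2$ and $\eta\le1/2$, this implies $|k-\theta g(b)|\le1/2$. By Lemma 4 the table $x(b,k)$ is attainable, and by (3) its error is less than $\mu^{-2+\eta}$.

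Given $y$, the probability that $\theta\in E$ is at most $\Lambda$ times the measure of $E$. By Lemma 2, the probability that $\mathcal E_s$ fails is at most $14e^{-s^2\mu/3}=O(1/\mu)$, which is absorbed into $\delta$.

(b) Given $y$, there are at most $\binom{m+2}2$ attainable tables. The targets within $\epsilon$ of their correlations form a set of measure at most $\epsilon(m+1)(m+2)$. By independence and $\operatorname{Var}m\le\mu$, the success probability is at most
$$\Lambda\epsilon\,\mathbb E\big[(m+1)(m+2)\big]\le\Lambda\epsilon(\mu^2+4\mu+2)\le\Lambda\epsilon(\mu+2)^2.\qquad∎$$

### 7.3 Proof of Theorem 3

We may assume $\delta<1$, so that $\Gamma^2\mu>4D$. Put $s=|\Gamma|/4\le1/4$. By Lemma 2, $\Pr(\mathcal E_s)\ge1-\delta$, and we work on this event.

Suppose that $\Gamma>0$. Round each coordinate of $m\beta$ up or down to get an integer vector $x$ with total $m$. Since $D/m\le2D/\mu\le\Gamma/2$, every nonempty proper subset $S$ of $\Psi$ satisfies
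$$\frac{x(S)}m\le\beta(S)+\frac Dm\le\bar f(S)-\frac\Gamma2\le\frac{f_y(S)}m.$$
By Lemma 1, $x$ is attainable. A sampler that outputs it has $\|\tilde\beta-\beta\|_\infty<1/m\le2/\mu$.

Suppose that $\Gamma<0$, and let $S$ attain the minimum that defines $\Gamma$. Every output satisfies
$$\tilde\beta(S)\le\frac{f_y(S)}m\le\bar f(S)+\frac{|\Gamma|}2=\beta(S)-\frac{|\Gamma|}2.$$
Both $\tilde\beta$ and $\beta$ have total $1$, so $\|\tilde\beta-\beta\|_1\ge|\Gamma|$. ∎
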